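# Mean-square stability radii of particle systems with multiplicative noise and constant uncertain interactions: NP-hardness and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robust mean-square stability of $N$ identical linear particles that are driven by independent multiplicative noises and coupled through an unknown constant matrix of bounded norm. Without noise, the complex stability radius is the reciprocal of an $H_\infty$ norm for every $N$. With noise, the stochastic bounded real lemma gives only a lower bound. We prove that no computable test is accurate up to a constant factor. For each fixed $N$, including $N=1$, approximating the radius within any constant factor is NP-hard. Its limit as $N\to\infty$ cannot be approximated within any constant factor by any algorithm. Both statements hold for real and for complex interactions, and already for a single rank-one Brownian or Poisson noise per particle. The dimensions of the particle and of its disturbance and output are part of the input. The proofs realize two-player games as plants, and use the PCP theorem, parallel repetition and $\mathrm{MIP}^*=\mathrm{RE}$.

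## 1. Introduction

This paper asks whether the robustness margin of a stochastic interacting particle system can be computed. Consider, for $i=1,\dots,N$,

$$
\left\{
\begin{aligned}
dx_i={}&\{Ax_i+\bar A\bar x+Bv_i+\bar B\bar v\}dt+\{Cx_i+\bar C\bar x+Dv_i+\bar D\bar v\}dW_i\\
&+\int\{E(\theta)x_i(t-)+\bar E(\theta)\bar x(t-)+F(\theta)v_i+\bar F(\theta)\bar v\}\tilde N_i(d\theta,dt),\\
z_i={}&Mx_i,\qquad v_i=\sum_{j=1}^N\Delta_{ij}z_j(t-).
\end{aligned}
\right. \tag{1}
$$

Here $\bar x$ and $\bar v$ are population averages. The Brownian motions $W_i$ and the compensated Poisson measures $\tilde N_i$ are independent. The constant matrix $\Delta=(\Delta_{ij})$ describes unmodelled interactions, and only its norm is known. The stability radius $r_N$ is the infimum of $\|\Delta\|$ over the matrices that destroy mean-square stability.

Han, Ji and Zhang [1] proved a bounded real lemma for the mean-field version of (1) and based an $H_2/H_\infty$ design on it, with robustness of interacting particle systems as the stated purpose. For related developments see [2], [3]. The link between $H_\infty$ norms and robustness comes from deterministic theory. There the complex radius equals the reciprocal of the $H_\infty$ norm [4], and the real radius also has a computable formula [5].

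For Itô systems, Hinrichsen and Pritchard [6] showed that the reciprocal of the stochastic $H_\infty$ norm is a lower bound for the radius. Exact criteria are known when the uncertainty acts only through the noise [7], or when it is described by an averaged integral quadratic constraint [8]. One would like an exact criterion for a constant matrix $\Delta$ as well. A large population might even be expected to help, since for deterministic structured uncertainty, taking many copies of the plant makes a convex upper bound exact [9].

We show that no such criterion exists. Let $K>1$ be any integer.

- For every fixed $N$, it is NP-hard to distinguish $r_N\le 1$ from $r_N\ge K$ (Theorem 1).
- It is undecidable to distinguish $\inf_N r_N\le 1$ from $\inf_N r_N\ge K$ (Theorem 2).

Hence no computable hierarchy of Riccati equations or linear matrix inequalities determines the margin of a large population, even up to a constant factor. Moreover, no computable bound limits the size of the first population that fails. These results hold in a small subclass of (1), with no mean-field coefficients and one rank-one noise. The state, disturbance and output dimensions are not fixed. If the disturbance and output are scalar, the complex radius in this subclass is computable (Proposition 1).

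Earlier hardness results for stability margins concern structured uncertainty with several blocks [10], [11]. Here there is one unstructured block, and the difficulty is caused by the noise. The joint spectral radius has an undecidable threshold problem [12], but it can be approximated to any accuracy, unlike the radius studied here.

Several ideas in the proofs come from elsewhere. The sources of hardness are the PCP theorem [13], parallel repetition [14], [15] and $\mathrm{MIP}^*=\mathrm{RE}$ [16]. Computability of operator norms was related to Connes' embedding problem in [17]. The maps that we extract from $\Delta$ are versions of the factorizable channels of [18]. We also use anchoring of games [19], a level-set argument in the style of [20], and separation of signals by frequency, as in [21]. The new steps are the realization of an arbitrary game by a plant with one full uncertainty block, and a spectral radius estimate that is uniform in $N$.

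Section 2 formulates the problem and recalls three lemmas. Section 3 states the realization lemma and the estimates used with it. Section 4 contains the main results, Section 5 gives two examples, and Section 6 concludes. The lemmas are proved in the appendixes.

## 2. Preliminaries

### 2.1 Notations

1. A prime denotes the transpose and a star the conjugate transpose. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\rho$ is the spectral radius. The coordinate vectors are $e_p$, and $\mathbf 1$ is the vector of ones.

2. For an entrywise nonnegative square matrix $T$, put $\operatorname{nr}(T)=\max\{u'Tu:u\ge0,\ |u|=1\}$. This quantity is monotone in the entries and subadditive. The Perron–Frobenius theorem and Schur's test give
$$
\min(\text{column sums})\le\rho(T)\le\operatorname{nr}(T)\le\sqrt{\max(\text{row sums})\cdot\max(\text{column sums})}. \tag{2}
$$

3. For a matrix function $\Phi$ on the imaginary axis, put
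$$
\|\Phi\|_2^2=\frac1{2\pi}\int_{\mathbb R}\|\Phi(i\omega)\|^2d\omega,\qquad \|\Phi\|_\infty=\sup_\omega\|\Phi(i\omega)\|.
$$
We write $[\Phi]$ for the matrix with entries $\|\Phi_{ij}\|_2^2$. Its row and column sums are at most $\|\Phi\|_2^2$.

4. A *game* $\mathcal G$ consists of finite question sets $\mathcal X,\mathcal Y$, a rational probability distribution $\mu$ on $\mathcal X\times\mathcal Y$, an answer set $\mathcal A=\{0,1\}^\ell$, and sets $\mathcal W_{\alpha\beta}\subset\mathcal A\times\mathcal A$ of winning answers to the questions $(\alpha,\beta)$. We put $q=|\mathcal A|$ and add answers modulo 2. We assume that $\mathcal W_{\alpha\beta}\neq\emptyset$ for some pair with $\mu(\alpha,\beta)>0$.

5. The *classical value* $\omega(\mathcal G)$ is the largest winning probability when each answer depends only on the corresponding question. The *entangled value* $\omega^*(\mathcal G)$ is the supremum over finite-dimensional entangled strategies. We will use the following consequence of its definition. If $U_a^\alpha,V_b^\beta$ are positive semidefinite $d\times d$ matrices with $\sum_aU_a^\alpha\le I$ and $\sum_bV_b^\beta\le I$, then
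$$
\mathbb E_\mu\sum_{(a,b)\in\mathcal W_{\alpha\beta}}\operatorname{tr}(V_b^\beta U_a^\alpha)\le d\,\omega^*(\mathcal G). \tag{3}
$$
To see this, complete the two families to measurements and use the maximally entangled state.

6. A *perfect strategy of dimension $d$* consists of real orthogonal projections $P_a^\alpha,Q_b^\beta$ on $\mathbb R^d$ with $\sum_aP_a^\alpha=\sum_bQ_b^\beta=I$, such that
$$
Q_b^\beta P_a^\alpha=0\quad\text{whenever }\mu(\alpha,\beta)>0\text{ and }(a,b)\notin\mathcal W_{\alpha\beta}.
$$
Complex projections give real ones in twice the dimension. If $\omega(\mathcal G)=1$, there is a perfect strategy of dimension 1.

### 2.2 Problem Formulation

A *plant* is a tuple $\mathcal P=(A,B,M,f,h)$ with rational entries, where $A$ is a Hurwitz $n\times n$ matrix, $B$ is $n\times n_v$, $M$ is $n_z\times n$, and $f,h$ are vectors. Its $N$-particle system is

$$
dx_i=(Ax_i+Bv_i)\,dt+f\,h'x_i(t-)\,dm_i,\qquad z_i=Mx_i,\qquad v_i=\sum_j\Delta_{ij}z_j. \tag{4}
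$$

The $m_i$ are independent standard Brownian motions, or independent compensated Poisson processes of rate one. Thus (4) is the special case of (1) with $C=fh'$ or $E=fh'$. All statements below hold for either noise.

Write $X=(x_1,\dots,x_N)$. We call (4) *stable* if $\mathbb E|X(t)|^2$ decays exponentially for every initial state.

**Definition 1.** For $\mathbb F=\mathbb R$ or $\mathbb C$, the stability radii of $\mathcal P$ are
$$
r_N^{\mathbb F}=\inf\{\|\Delta\|:\Delta\in\mathbb F^{Nn_v\times Nn_z},\ (4)\text{ is not stable}\},\qquad r_\infty^{\mathbb F}=\inf_Nr_N^{\mathbb F}.
$$

Clearly $r_N^{\mathbb C}\le r_N^{\mathbb R}$. Padding $\Delta$ with zeros shows that $r_N^{\mathbb F}$ is nonincreasing in $N$, so $r_\infty^{\mathbb F}$ is its limit.

**Remark 1.** Suppose that (4) is stable for $\Delta=0$. Let $\|\mathcal L\|$ be the infinite horizon norm of the map $v\mapsto z$ for one particle with zero initial state. For $\gamma>\|\mathcal L\|$, the bounded real lemma [6] provides a quadratic storage function. Summing it over the particles gives
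$$
r_\infty^{\mathbb C}\ge\|\mathcal L\|^{-1}.
$$
When $f=0$, equality holds, already for $N=1$ [4].

### 2.3 Three Useful Lemmas

The first lemma is a standard mean-square stability criterion; see [7], [22]. A short proof is in Appendix A.

**Lemma 1.** Suppose that $\mathbf A=I\otimes A+(I\otimes B)\Delta(I\otimes M)$ is Hurwitz, and put
$$
H(s)=(I\otimes h')(sI-\mathbf A)^{-1}(I\otimes f).
$$
Then (4) is stable if and only if $\rho([H])<1$.

**Lemma 2** (see [13], [14]). For every $s>0$ there is $\ell$ such that, for games with $\ell$-bit answers, it is NP-hard to distinguish $\omega(\mathcal G)=1$ from $\omega(\mathcal G)\le s$.

**Lemma 3** (see [16, Section 12] and [15]).

(a) There is an algorithm that maps a Turing machine to a game $\mathcal G$. If the machine halts on the empty input, then $\mathcal G$ has a perfect strategy. Otherwise $\omega^*(\mathcal G)\le1/2$.

(b) Let $\mathcal G^k$ denote $k$ independent copies of $\mathcal G$, all of which must be won. There is a universal constant $c$ such that, if $\omega^*(\mathcal G)\le1-\epsilon$ and $k\ge2$, then
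$$
\omega^*(\mathcal G^k)\le c\,\ell\,\epsilon^{-17}k^{-1/4}\log k.
$$

The value-one strategy constructed in [16] is finite-dimensional, projective and consistent. Its projections therefore commute with the reduced state, and restricting them to the support of that state gives a perfect strategy in our sense. From (b) we need only that the value tends to zero at a computable rate.

## 3. Realization Lemma for Two-Player Games

This section turns a game into a plant. Call a finite family $(Y_{a,c})$ of complex $N\times N$ matrices, indexed by an answer $a$ and an auxiliary label $c$, *balanced* if
$$
\sum_{a,c}Y_{a,c}^*Y_{a,c}\le I\qquad\text{and}\qquad\sum_{a,c}Y_{a,c}Y_{a,c}^*\le I.
$$
Given a balanced family $Y^\alpha$ for each $\alpha\in\mathcal X$ and a balanced family $Z^\beta$ for each $\beta\in\mathcal Y$, define
$$
\Theta_{ij}=\mathbb E_\mu\sum_{(a,b)\in\mathcal W_{\alpha\beta}}\sum_{c,c'}\bigl|(Z_{b,c'}^\beta Y_{a,c}^\alpha)_{ij}\bigr|^2. \tag{5}
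$$
Let $\tau_N(\mathcal G)$ be the supremum of $\operatorname{nr}(\Theta)$ over all such families.

**Lemma 4** (Realization lemma). There is an algorithm that maps an integer $K\ge1$ and a game $\mathcal G$ to a plant with $n_v=n_z$ and $0<r_\infty^{\mathbb C}\le r_1^{\mathbb R}<\infty$, and with the following properties.

(a) If $\tau_N(\mathcal G)\le(1152K^4)^{-1}$, then the $N$-particle system is stable for every complex $\Delta$ with $\|\Delta\|\le K$.

(b) Suppose that $\mathcal G$ has a perfect strategy of dimension $d$. Then for $N=d$ some real symmetric $\Delta$ with $\|\Delta\|=1$ makes the system unstable. The same is true for each $N=2^{l+1}d$, $l\ge0$. For these $N$ one can also require that $\sum_j\Delta_{ij}=0$ for all $i$, and that every entry of $\Delta$ has modulus at most $(d/N)^{1/2}$.

For fixed $K$ and $q$, the algorithm runs in polynomial time.

To apply part (a) we need bounds on $\tau_N$. For fixed $N$ the classical value suffices.

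**Lemma 5.** For every game, $\tau_N(\mathcal G)\le N^2\omega(\mathcal G)$.

A bound independent of $N$ requires an additional hypothesis. In (5) the two players act one after the other, so the first could pass its question to the second. The next lemma shows that this is of little use when the questions are weakly correlated. Call a game *$\eta$-mixing* if
$$
\bigl|\mathbb E_\mu\langle\varphi(\alpha),\psi(\beta)\rangle-\langle\mathbb E\varphi,\mathbb E\psi\rangle\bigr|\le\eta\bigl(\mathbb E|\varphi|^2\,\mathbb E|\psi|^2\bigr)^{1/2} \tag{6}
$$
for all functions $\varphi,\psi$ with values in a Hilbert space.

**Lemma 6.** Let $0<\eta<1/6$. If $\mathcal G$ is $\eta$-mixing and $\omega^*(\mathcal G)\le\eta^2$, then $\tau_N(\mathcal G)\le5\sqrt\eta$ for every $N$.

**Lemma 7.** For every rational $\eta\in(0,1)$ there is an algorithm that maps a Turing machine to an $\eta$-mixing game $\mathcal G$. If the machine halts, then $\mathcal G$ has a perfect strategy. Otherwise $\omega^*(\mathcal G)\le\eta^2$.

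## 4. Inapproximability of the Stability Radii

An algorithm *approximates* a radius $r$ within a factor $\kappa$ if it returns a number in $[r/\kappa,\kappa r]$ for every plant with $0<r<\infty$.

**Theorem 1.** Fix integers $N\ge1$ and $K>1$. For plants of the form (4), it is NP-hard to distinguish $r_N^{\mathbb R}\le1$ from $r_N^{\mathbb C}\ge K$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $r_N^{\mathbb R}$ or $r_N^{\mathbb C}$ within any constant factor.

*Proof.* Apply Lemma 2 with $s=(1152K^4N^2)^{-1}$, and apply Lemma 4 to the resulting game. The reduction takes polynomial time, because $q$ depends only on $s$.

If $\omega(\mathcal G)=1$, there is a perfect strategy of dimension 1. Hence $r_N^{\mathbb R}\le r_1^{\mathbb R}\le1$. If $\omega(\mathcal G)\le s$, Lemmas 5 and 4(a) give $r_N^{\mathbb C}\ge K$. An approximation of either radius within a factor $\kappa$ distinguishes these cases when $K>\kappa^2$. ∎

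**Theorem 2.** Fix an integer $K>1$. There is an algorithm that maps a Turing machine to a plant of the form (4) with the following properties.

(a) If the machine halts, then $r_\infty^{\mathbb R}\le1$. For infinitely many $N$, instability is caused by a real symmetric $\Delta$ of norm one, with $\sum_j\Delta_{ij}=0$ and entries of size $O(N^{-1/2})$.

(b) If the machine does not halt, then (4) is stable for every $N$ and every complex $\Delta$ with $\|\Delta\|\le K$.

Consequently, no algorithm approximates $r_\infty^{\mathbb R}$ or $r_\infty^{\mathbb C}$ within any constant factor.

*Proof.* Put $\eta=(5760K^4)^{-2}$. Apply Lemma 7 and then Lemma 4. If the machine halts, Lemma 4(b) gives (a). If it does not, Lemma 6 gives
$$
\tau_N(\mathcal G)\le5\sqrt\eta=(1152K^4)^{-1}\quad\text{for all }N,
$$
and Lemma 4(a) gives (b). An approximation within a factor $\kappa$ would decide the halting problem when $K>\kappa^2$. ∎

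The interactions in (a) satisfy $\bar v=0$. They therefore leave the equation for the population mean unchanged.

**Corollary 1.** Fix $\mathbb F\in\{\mathbb R,\mathbb C\}$ and an integer $K>1$, and consider plants of the form (4).

(a) The problem of deciding whether $r_\infty^{\mathbb F}<\delta$, for a given plant and a given rational $\delta$, is complete for the recursively enumerable sets.

(b) Consider a sequence of tests such that an algorithm decides whether a given plant passes the $k$th test. Suppose that passing any of them implies $r_\infty^{\mathbb F}>1$. Then some plant with $r_\infty^{\mathbb F}\ge K$ passes none of them.

(c) For every computable integer-valued function $N_0(\mathcal P)\ge1$, there is a plant with $r_\infty^{\mathbb F}\le1$ such that $r_N^{\mathbb F}\ge K$ for all $N\le N_0(\mathcal P)$.

*Proof.* The second moments of (4) satisfy a linear differential equation whose coefficients are polynomial in the real and imaginary parts of $\Delta$. For given $N$, the statement $r_N^{\mathbb F}<\delta$ is therefore decidable by the Tarski–Seidenberg theorem. Searching over $N$ shows that $r_\infty^{\mathbb F}<\delta$ is recursively enumerable. Theorem 2 reduces the halting problem to it, which proves (a).

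If (b) failed, running all tests on the plants of Theorem 2 would enumerate the machines that do not halt. If (c) failed, a machine would halt exactly when its plant satisfies $r_{N_0(\mathcal P)}^{\mathbb F}<K$, and this is decidable. ∎

Part (b) applies to every hierarchy of linear matrix inequalities with computable rational data. It thus covers such hierarchies built from multipliers, parameter-dependent Lyapunov functions or sums of squares.

**Remark 2.** In Theorem 2(b) the cost per particle is bounded uniformly. If the initial states are independent and centered, with covariances at most $I$, then
$$
\frac1N\,\mathbb E\int_0^\infty|X(t)|^2dt\le C_{\mathcal P}
$$
for all $N$ and all $\|\Delta\|\le K$. This is proved at the end of Appendix B. We do not claim a bound that is uniform both in $N$ and over all initial states.

The next result shows that vector-valued interactions are needed for Theorem 2.

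**Proposition 1.** If a plant of the form (4) has $n_v=n_z=1$, then $r_N^{\mathbb C}=r_1^{\mathbb C}$ for every $N$. In particular, $r_\infty^{\mathbb C}<\delta$ is decidable for these plants.

*Proof.* There is nothing to prove if $r_1^{\mathbb C}=0$. Let $0<\delta<r_1^{\mathbb C}$. For $|\lambda|\le\delta$ the matrix $A+\lambda BM$ is Hurwitz, because the mean of a stable system decays. Put
$$
\psi(s,\lambda)=h'(sI-A-\lambda BM)^{-1}f.
$$
By Lemma 1 and compactness, $\|\psi(\cdot,\lambda)\|_2^2\le\vartheta<1$ for all $|\lambda|\le\delta$.

Let $\|\Delta\|\le\delta$. Triangularizing $\Delta$ shows that $\mathbf A$ is Hurwitz, and $H(s)=\psi(s,\Delta)$. By Sz.-Nagy's theorem, $\Delta/\delta$ has a unitary dilation. Its spectral measure at $e_j$ gives a probability measure $\pi_j$ on $|\lambda|=\delta$ such that
$$
|H(i\omega)e_j|^2\le\int|\psi(i\omega,\lambda)|^2\pi_j(d\lambda)\quad\text{for all }\omega.
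$$
Integrating in $\omega$, every column sum of $[H]$ is at most $\vartheta$. Hence $\rho([H])<1$, and Lemma 1 gives stability. ∎

## 5. Examples

**Example 1.** The bound in Remark 1 can be poor for elementary reasons. For rational $\lambda>0$, consider the particle
$$
dx^1=-x^1dt+x^2dm,\qquad dx^2=\lambda(v-x^2)dt,\qquad z=x^1.
$$
The map $v\mapsto x^2$ has norm one, and $\mathbb E\int|z|^2=\frac12\mathbb E\int|x^2|^2$. Thus $\|\mathcal L\|=2^{-1/2}$. For $N=1$,
$$
H(s)=\frac{\lambda\Delta}{(s+1)(s+\lambda)},\qquad \|H\|_2^2=\frac{\lambda|\Delta|^2}{2(1+\lambda)}.
$$
Lemma 1 and Proposition 1 give $r_\infty^{\mathbb C}\|\mathcal L\|=(1+1/\lambda)^{1/2}$, which is unbounded as $\lambda\to0$. For this plant an exact test is available. By Theorem 2, every algorithm that gives a valid lower bound loses an unbounded factor on some family of plants.

**Example 2.** The dependence on the population size can be seen without Lemma 3. The magic square game [23] has classical value less than one and a perfect strategy of some dimension $d$. By [14], its $k$-fold repetition has classical value at most $(1152K^4)^{-1}$ for large $k$. Lemmas 4 and 5 then give an explicit plant with
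$$
r_1^{\mathbb C}\ge K,\qquad r_N^{\mathbb R}\le1\quad\text{for }N\ge d^k.
$$
One particle tolerates every perturbation of norm $K$, while a population is destabilized by an interaction of norm one.

## 6. Conclusion

For constant norm-bounded interactions, one multiplicative noise per particle makes the mean-square stability radius NP-hard to approximate for each fixed population. It makes the large population limit impossible to approximate by any algorithm. Stochastic bounded real lemmas remain valid sufficient conditions, but no computable refinement of them is necessary for this class of uncertainty, even up to a constant factor.

Our plants have growing state, disturbance and output dimensions. Whether undecidability persists for a fixed number of disturbance and output channels is open. We also do not address almost sure stability or time-varying interactions.

## Appendixes

The proof of Lemma 4 is the longest, so we first outline it.

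- The components of $v_i$ and $z_i$ are labelled by questions and answers. Suitable blocks of any contraction $\Delta$ then form balanced families.
- Each winning pair of answers is assigned its own frequency band. In that band the plant sends the noise through $\Delta$ twice, once for each player.
- Paths that traverse $\Delta$ three or more times are suppressed by a small parameter $\varepsilon$.
- Paths that traverse $\Delta$ once are suppressed by giving the second player $R$ copies of each channel.
- The remaining part of $[H]$ is comparable to the matrix (5).

### A. Proof of Lemma 1

Let $\check H$ be the impulse response of $H$, and put $y_i(t)=\mathbb E|h'x_i(t)|^2$. Variation of constants and the Itô isometry give
$$
y_i(t)=y_i^0(t)+\sum_j\int_0^t|\check H_{ij}(t-s)|^2y_j(s)\,ds,
$$
where $y^0$ is the contribution of $e^{\mathbf At}X(0)$. They also give
$$
\mathbb E\int_0^\infty|X|^2dt\le\Bigl(\mathbb E|X(0)|^2+|f|^2\sum_j\int_0^\infty y_j\,dt\Bigr)\frac1{2\pi}\int_{\mathbb R}\|(i\omega I-\mathbf A)^{-1}\|^2d\omega. \tag{7}
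$$
Put $T=[H]$, $\xi^0=\int_0^\infty y^0dt$ and $\xi(t)=\int_0^ty\,ds$. Then $\xi(t)\le\xi^0+T\xi(t)$ entrywise.

If $\rho(T)<1$, then $\xi(t)\le(I-T)^{-1}\xi^0$, so (7) is finite for every initial state. The second moments satisfy an autonomous linear equation, and hence decay exponentially.

Conversely, suppose that (4) is stable. Take $x_j(0)=\pm f$ with independent uniform signs. Then $\xi^0=T\mathbf 1$, and the finite vector $\xi=\xi(\infty)$ satisfies $\xi=T\mathbf 1+T\xi$. Thus $\sum_kT^k\mathbf 1$ converges, and $\rho(T)<1$. ∎

### B. Proof of Lemma 4

**Step 1: channels and tests.** Put
$$
\varepsilon=\frac1{144K^3q},\qquad R=|\mathcal X||\mathcal Y|\bigl(1152\,qK^2\varepsilon^{-2}\bigr)^2.
$$
The components of both $v_i$ and $z_i$ are indexed by the disjoint union of two sets:

- channels of the first kind, $(\alpha,a)\in\mathcal X\times\mathcal A$;
- channels of the second kind, $(\beta,b,r)\in\mathcal Y\times\mathcal A\times\{1,\dots,R\}$.

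For channels $p,p'$, let $\Delta[p,p']$ be the $N\times N$ matrix whose $(i,j)$ entry is the $(p,p')$ entry of $\Delta_{ij}$.

A *test* is a tuple $(\alpha,\beta,a,b,a_0,b_0,r)$ with $\mu(\alpha,\beta)>0$, $(a,b)\in\mathcal W_{\alpha\beta}$, $a_0,b_0\in\mathcal A$ and $1\le r\le R$. Number the tests $k=1,\dots,m$. Assign to test $k$ the weight $w_k=\mu(\alpha,\beta)/(q^2R)$ and the four channels
$$
p_1^k=(\alpha,a_0),\quad p_2^k=(\alpha,a_0+a),\quad p_3^k=(\beta,b_0,r),\quad p_4^k=(\beta,b_0+b,r).
$$
Note that $w_k\le1$ and $\sum_kw_k\le q^2$. Define
$$
J_k=\Delta[p_4^k,p_1^k],\qquad L_k=\Delta[p_4^k,p_3^k]\,\Delta[p_2^k,p_1^k],
$$
$$
T^J_{ij}=\sum_kw_k|(J_k)_{ij}|^2,\qquad T^L_{ij}=\sum_kw_k|(L_k)_{ij}|^2.
$$

Assume from now on that $\|\Delta\|\le K$. Every block row and block column of $\Delta$ has norm at most $K$. Therefore the families
$$
Y^\alpha_{a,a_0}=\frac{\Delta[(\alpha,a_0+a),(\alpha,a_0)]}{K\sqrt q},\qquad Z^\beta_{b,(b_0,r)}=\frac{\Delta[(\beta,b_0+b,r),(\beta,b_0,r)]}{K\sqrt{qR}}
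$$
are balanced. Their matrix (5) is $K^{-4}T^L$, so
$$
\operatorname{nr}(T^L)\le K^4\tau_N(\mathcal G). \tag{8}
$$

At most $q^2$ tests share a given pair $(p_1^k,p_4^k)$, and their total weight is at most $1/R$. Hence
$$
T^J_{ij}\le\frac1R\sum_{p,p'}|\Delta[p',p]_{ij}|^2,
$$
where $p$ runs over the $q|\mathcal X|$ channels of the first kind and $p'$ over the $q|\mathcal Y|R$ channels of the second kind. The column sums of $T^J$ are thus at most $K^2q|\mathcal X|/R$, and its row sums are at most $K^2q|\mathcal Y|$. By (2),
$$
\operatorname{nr}(T^J)\le K^2q\Bigl(\frac{|\mathcal X||\mathcal Y|}{R}\Bigr)^{1/2}=\frac{\varepsilon^2}{1152}. \tag{9}
$$

**Step 2: the plant.** Put
$$
\Lambda=(960Kmq/\varepsilon)^4,\qquad\phi(s)=\frac{2s}{(1+s)^2},\qquad\phi_k(s)=\phi(s/\Lambda^k).
$$
Then $\|\phi\|_2=\|\phi\|_\infty=1$ and $|\phi(i\omega)|\le2\min(|\omega|,|\omega|^{-1})$. Choose $\sigma_k$ to be an integer power of $4/3$ such that
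$$
w_k\le\sigma_k^2\Lambda^k\le2w_k.
$$
Define
$$
g_{\rm in}=\sum_k\sigma_k\phi_k\,e_{p_1^k},\qquad G=\varepsilon\sum_k\phi_k\,e_{p_3^k}e_{p_2^k}',\qquad g_{\rm out}=\frac6\varepsilon\sum_k\phi_k\,e_{p_4^k}'.
$$

The filter $\phi(s/\lambda)$ has the realization with state matrix $\lambda\begin{pmatrix}-1&0\\1&-1\end{pmatrix}$, input vector $(\lambda,0)'$ and output row $(2,-2)$. Use one such filter for each of the $3m$ summands above, connected as follows.

- The filters of $g_{\rm in}$ are driven by the noise input and feed $z$.
- The filters of $G$ are driven by $v$ and feed $z$.
- The filters of $g_{\rm out}$ are driven by $v$ and feed $h'x$.

This gives a plant of order $6m$ with
$$
\begin{pmatrix}M\\h'\end{pmatrix}(sI-A)^{-1}\begin{pmatrix}f&B\end{pmatrix}=\begin{pmatrix}g_{\rm in}&G\\0&g_{\rm out}\end{pmatrix}. \tag{10}
$$
For fixed $K$ and $q$, the numbers $R,m,\Lambda$ are polynomial in the size of the game. All entries of the plant have polynomial bit length.

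For $\Delta=0$ we have $H=0$, so the system is stable. Remark 1 then gives $r_\infty^{\mathbb C}>0$. The matrix $G(1)$ is real and nonzero. A real $\Delta$ of rank one can therefore make $1$ an eigenvalue of $\mathbf A$, which shows that $r_1^{\mathbb R}<\infty$.

**Step 3: separation of frequencies.** Consider the disjoint bands
$$
\Omega_k=\{\omega:\Lambda^{k-1/2}\le|\omega|<\Lambda^{k+1/2}\}.
$$
Let $g_{\rm in}^0,G^0,g_{\rm out}^0$ be obtained by replacing each $\phi_k$ with $\phi_k1_{\Omega_k}$. Outside $\Omega_k$ we have $|\phi_k|\le2\Lambda^{-1/2}$. Also
$$
\|\phi_k1_{\Omega_k^c}\|_2^2\le\frac{\Lambda^k}{\pi}\Bigl(4\Lambda^{-1/2}+\frac43\Lambda^{-3/2}\Bigr)\le2\Lambda^{k-1/2}.
$$
With $\zeta=2m\Lambda^{-1/4}\le1$, it follows that
$$
\|g_{\rm in}-g_{\rm in}^0\|_2\le\zeta,\qquad\|G-G^0\|_\infty\le\varepsilon\zeta,\qquad\|g_{\rm out}-g_{\rm out}^0\|_\infty\le6\zeta/\varepsilon.
$$
Since the bands are disjoint,
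$$
\|g_{\rm in}^0\|_2\le\sqrt2\,q,\qquad\|G^0\|_\infty\le\varepsilon,\qquad\|g_{\rm out}^0\|_\infty\le6/\varepsilon.
$$
In particular $\|G\|_\infty\le2\varepsilon$ and $\|g_{\rm out}\|_\infty\le12/\varepsilon$.

We now suppress tensor products with $I_N$. Since $4K\varepsilon\le1$, we have $\|\Delta G\|_\infty\le1/2$. The deterministic small gain theorem shows that $\mathbf A$ is Hurwitz. By (10),
$$
H=g_{\rm out}\mathcal Rg_{\rm in},\qquad\mathcal R=(I-\Delta G)^{-1}\Delta.
$$
Put $\mathcal R^0=(I-\Delta G^0)^{-1}\Delta$. Both $\mathcal R$ and $\mathcal R^0$ are bounded by $2K$, and $\mathcal R-\mathcal R^0=\mathcal R(G-G^0)\mathcal R^0$. Replacing $g_{\rm in}$, $\mathcal R$ and $g_{\rm out}$ in turn gives
$$
\|H-g_{\rm out}^0\mathcal R^0g_{\rm in}^0\|_2\le\frac{24K\zeta}\varepsilon+48\sqrt2K^2q\zeta+\frac{12\sqrt2Kq\zeta}\varepsilon\le\frac{60Kq\zeta}\varepsilon=\frac18.
$$

Next expand $\mathcal R^0=\Delta+\Delta G^0\Delta+(\Delta G^0)^2\mathcal R^0$. The contribution of the last term has norm at most
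$$
\frac6\varepsilon\,(K\varepsilon)^2\cdot2K\cdot\sqrt2\,q\le\frac18.
$$
We conclude that
$$
H=H_1+H_2+H_3,\qquad\|H_3\|_2\le\frac14, \tag{11}
$$
where
$$
H_1=\frac6\varepsilon\sum_k\sigma_k\phi_k^21_{\Omega_k}J_k,\qquad H_2=6\sum_k\sigma_k\phi_k^31_{\Omega_k}L_k.
$$

For $1/2\le|\omega|\le2$ we have $|\phi(i\omega)|\ge4/5$. Hence
$$
\Lambda^{-k}\|\phi_k^31_{\Omega_k}\|_2^2\ge\frac3{2\pi}\Bigl(\frac45\Bigr)^6\ge\frac18.
$$
Also $\Lambda^{-k}\|\phi_k^j\|_2^2\le1$ for $j=2,3$. Disjointness of the bands now gives the entrywise bounds
$$
[H_1]\le72\varepsilon^{-2}T^J,\qquad\tfrac92T^L\le[H_2]\le72\,T^L. \tag{12}
$$

**Step 4: proof of (a).** By (11), $[H]\le3([H_1]+[H_2]+[H_3])$ entrywise. Using (2), (8), (9) and (12), we obtain
$$
\operatorname{nr}([H])\le3\Bigl(\frac1{16}+72K^4\tau_N(\mathcal G)+\frac1{16}\Bigr)\le\frac9{16}. \tag{13}
$$
By (2) and Lemma 1, the system is stable.

**Step 5: proof of (b).** Let $N=d$, and set
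$$
\Delta[(\alpha,a),(\alpha,a')]=P^\alpha_{a+a'},\qquad\Delta[(\beta,b,r),(\beta,b',r)]=Q^\beta_{b+b'}.
$$
Let all other blocks be zero. This matrix is real and symmetric, and its square is the identity. We have $J_k=0$ and $L_k=Q_b^\beta P_a^\alpha$. Since the strategy is perfect,
$$
\sum_kw_kL_k'L_k=\mathbb E_\mu\sum_{(a,b)\in\mathcal W_{\alpha\beta}}P_a^\alpha Q_b^\beta P_a^\alpha=\mathbb E_\mu\sum_{a,b}P_a^\alpha Q_b^\beta P_a^\alpha=I.
$$
Thus every column sum of $T^L$ equals one.

For $N=2^{l+1}d$, let $O$ be the symmetric orthogonal Walsh–Hadamard matrix of order $2^l$, and let
$$
\Pi=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
$$
Replace each block $\Delta[p,p']$ by $\Delta[p,p']\otimes O\otimes\Pi$. The new matrix is symmetric and has norm one. It has the required row sums and entry bound. Each $L_k$ becomes $L_k\otimes I\otimes\Pi$, so every column sum of $T^L$ equals $1/2$.

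In both cases $H_1=0$, and (12) gives $\|H_2e_j\|_2\ge3/2$ for every $j$. By (11), $\|He_j\|_2\ge5/4$. Every column sum of $[H]$ therefore exceeds one. By (2) and Lemma 1, the system is unstable. ∎

*Proof of Remark 2.* Since $\|\mathcal R\|_\infty\le2K$, the resolvent identity gives
$$
\|(i\omega I-\mathbf A)^{-1}\|\le\frac{C}{1+|\omega|},
$$
where $C$ denotes constants that depend only on the plant and $K$. The covariance of $X(0)$ is at most $I$. In the notation of Appendix A, each entry of $\xi^0$ is therefore at most $C$. Multiply $\xi=\xi^0+[H]\xi$ by $\xi'$ and use (13). This gives $|\xi|\le\frac{16}7|\xi^0|\le C\sqrt N$. Hence $\sum_j\xi_j\le CN$, and (7) proves the claim. ∎

### C. Proofs of Lemmas 5 and 6

Fix balanced families and their matrix $\Theta$. For $S,S'\subset\{1,\dots,N\}$, let $\Pi_S,\Pi_{S'}$ be the coordinate projections. Put
$$
U_a^\alpha=\sum_cY_{a,c}^\alpha\Pi_S(Y_{a,c}^\alpha)^*,\qquad V_b^\beta=\sum_{c'}(Z_{b,c'}^\beta)^*\Pi_{S'}Z_{b,c'}^\beta,
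$$
and $U^\alpha=\sum_aU_a^\alpha$, $V^\beta=\sum_bV_b^\beta$. The two balance conditions give
$$
0\le U^\alpha,V^\beta\le I,\qquad\operatorname{tr}U^\alpha\le|S|,\qquad\operatorname{tr}V^\beta\le|S'|. \tag{14}
$$
By (5),
$$
\Theta(S',S):=\sum_{i\in S',\,j\in S}\Theta_{ij}=\mathbb E_\mu\sum_{(a,b)\in\mathcal W_{\alpha\beta}}\operatorname{tr}(V_b^\beta U_a^\alpha). \tag{15}
$$

*Proof of Lemma 5.* Take $S=S'=\{1,\dots,N\}$. The numbers $\operatorname{tr}U_a^\alpha/N$ and $\operatorname{tr}V_b^\beta/N$ are subprobability distributions on the answers. They extend to a randomized classical strategy. Since $\operatorname{tr}(VU)\le\operatorname{tr}V\operatorname{tr}U$ for positive semidefinite matrices, (15) gives
$$
\operatorname{nr}(\Theta)\le\sum_{i,j}\Theta_{ij}\le N^2\omega(\mathcal G).\qquad∎
$$

*Proof of Lemma 6.* We first show that
$$
\Theta(S',S)\le\min\bigl\{|S|,\ |S'|,\ 6\eta\max(|S|,|S'|)\bigr\}. \tag{16}
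$$
The first two bounds follow from (14) and $\Theta(S',S)\le\mathbb E_\mu\operatorname{tr}(V^\beta U^\alpha)$.

For the third, put $n_0=\max(|S|,|S'|)$, $\bar U=\mathbb EU^\alpha$ and $\bar V=\mathbb EV^\beta$. Let $\Pi_0$ be the spectral projection of $\bar U$ for the eigenvalues greater than $\eta$, and put $\Pi_1=I-\Pi_0$. Then $\operatorname{rank}\Pi_0\le n_0/\eta$. Positivity of $U_a^\alpha$ gives
$$
U_a^\alpha\le2\Pi_0U_a^\alpha\Pi_0+2\Pi_1U_a^\alpha\Pi_1. \tag{17}
$$

Apply (3) to the compressions of the two families to the range of $\Pi_0$. This yields
$$
\mathbb E_\mu\sum_{(a,b)\in\mathcal W_{\alpha\beta}}\operatorname{tr}(V_b^\beta\Pi_0U_a^\alpha\Pi_0)\le\eta^2\operatorname{rank}\Pi_0\le\eta n_0.
$$
For the part involving $\Pi_1$, sum over all pairs of answers and apply (6) with the Hilbert–Schmidt inner product. By (14), the squared Hilbert–Schmidt norms of $U^\alpha$ and $V^\beta$ are at most $n_0$. Hence
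$$
\mathbb E_\mu\operatorname{tr}(V^\beta\Pi_1U^\alpha\Pi_1)\le\operatorname{tr}(\bar V\Pi_1\bar U\Pi_1)+\eta n_0\le2\eta n_0.
$$
Substituting (17) into (15) proves (16).

Now let $u\ge0$ with $|u|=1$. Put $S_t=\{i:u_i>t\}$ and $n(t)=|S_t|$, so that $2\int_0^\infty t\,n(t)\,dt=1$. The function $n$ is nonincreasing. By (16),
$$
u'\Theta u=\int_0^\infty\!\!\int_0^\infty\Theta(S_{t'},S_t)\,dt\,dt'\le2\iint_{t<t'}\min\{n(t'),\,6\eta\,n(t)\}\,dt\,dt'.
$$
Let $\kappa=\sqrt{6\eta}<1$. Use the first term of the minimum where $t\le\kappa t'$, and the second where $t>\kappa t'$. Then
$$
u'\Theta u\le2\kappa\int_0^\infty t'n(t')\,dt'+\frac{12\eta}\kappa\int_0^\infty t\,n(t)\,dt=\kappa+\frac{6\eta}\kappa\le5\sqrt\eta.\qquad∎
$$

### D. Proof of Lemma 7

Let $\mathcal G_0$ be the game of Lemma 3(a). Form $\mathcal G_1$ by keeping each question independently with probability $\eta$, and otherwise replacing it by a new symbol $\bot$. The players win whenever one of them receives $\bot$. If both questions are kept, the winning set is unchanged.

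A perfect strategy for $\mathcal G_0$ extends to $\mathcal G_1$ by giving a fixed answer to $\bot$. If $\omega^*(\mathcal G_0)\le1/2$, then $\omega^*(\mathcal G_1)\le1-\eta^2/2$.

Write $\alpha,\beta$ for the original questions and $\tilde\alpha,\tilde\beta$ for the modified ones. For a scalar function $\varphi$,
$$
\operatorname{Var}\bigl(\mathbb E[\varphi(\tilde\alpha)\mid\alpha]\bigr)=\eta^2\operatorname{Var}\varphi(\alpha)\le\eta\operatorname{Var}\varphi(\tilde\alpha).
$$
The same inequality holds for the second question. The two replacements are independent, so the Cauchy–Schwarz inequality gives
$$
|\operatorname{Cov}(\varphi(\tilde\alpha),\psi(\tilde\beta))|\le\eta\bigl(\operatorname{Var}\varphi(\tilde\alpha)\operatorname{Var}\psi(\tilde\beta)\bigr)^{1/2}.
$$

Thus the conditional expectation operator between the $L^2$ spaces of the two questions fixes constants, and has norm at most $\eta$ on their orthogonal complement. Its tensor powers have the same property, as observed in [24]. Applying the scalar inequality to each coordinate and using Cauchy–Schwarz once more gives (6). Hence $\mathcal G_1^k$ is $\eta$-mixing for every $k$.

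Finally, use Lemma 3(b) with $\epsilon=\eta^2/2$ to compute $k$ such that $\omega^*(\mathcal G_1^k)\le\eta^2$ whenever the machine does not halt. If the machine halts, tensor products of the projections form a perfect strategy for $\mathcal G_1^k$. Take $\mathcal G=\mathcal G_1^k$. ∎
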